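\documentclass[reqno,11pt]{amsart}
\usepackage[margin=2.2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{{\rm d}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{Assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Subexponential data assimilation and mixing]{Exponential and subexponential data assimilation and mixing\\ for 2D stochastic Navier--Stokes equations}
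\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the two-dimensional Navier--Stokes equations with a Lipschitz multiplicative noise that grows like $\|u\|^\gamma$. Nudging is known to converge in mean square at an exponential rate if $\gamma=0$, and at polynomial rates for unbounded noise. We show that the loss of the exponential rate is real, and that on the torus the threshold is $\gamma=1/2$.

On the torus, for $H^1$ noise and data and for sufficiently fine observations, the rate is exponential if $\gamma<1/2$ and at least $\exp(-t^{2-2\gamma+o(1)})$ if $1/2\le\gamma<1$. In a bounded no-slip domain it is at least $\exp(-ct^{1-\gamma})$. Conversely, on the torus and in the no-slip disk, we give for each $\gamma\in(1/2,1]$ an explicit smooth symmetric noise, of arbitrarily small intensity, with the following property. Whatever finite number of Stokes modes is observed, and even if the noise path is known, no algorithm has a worst-case error that decays faster than $\exp(-t^{2-2\gamma+o(1)})$, or faster than a power of $t$ if $\gamma=1$.

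The upper bounds carry over to mixing when enough low modes are forced, and the same examples do not mix exponentially.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Data assimilation reconstructs the state of a system from a model and from coarse measurements. In the nudging scheme of Azouani, Olson and Titi \cite{AOT}, a feedback term pulls a copy of the model towards the data. For the deterministic two-dimensional Navier--Stokes equations the error then decays exponentially, provided that the measurements are fine enough. Noisy measurements are treated in \cite{BLSZ,BOT,BDHPZ}.

\smallskip

Bessaih, Ferrario, Landoulsi and Zanella \cite{BFLZ} studied the case in which the model itself is random. The true velocity $u$ and its approximation $U$ solve
\begin{align*}
\dd u&=F(u)\,\dd t+G(u)\,\dd W,\\
\dd U&=\big[F(U)-\mu R_h(U-u)\big]\,\dd t+G(U)\,\dd W,
\end{align*}
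where $F$ is the Navier--Stokes drift, $R_h$ is an observation operator of resolution $h$, and $\mu$ is the gain. The rate they obtain for $\EE\|U(t)-u(t)\|^2$ depends on the growth $\|G(u)\|\lesssim 1+\|u\|^\gamma$. It is exponential for $\gamma=0$, polynomial of every order for $0<\gamma<1$, and polynomial of finite order for $\gamma=1$ and large viscosity. Other stochastic fluid models are considered in \cite{Ki1,Ki2}.

Estimates of the same kind underlie the ergodic theory of the equations \cite{GMR,BKS}. Exponential mixing is known for additive noise \cite{HM,BKS} and for bounded multiplicative noise \cite{Od}, under non-degeneracy assumptions. For unbounded noise, Ferrario and Zanella \cite{FZ} proved convergence to a unique invariant measure, without a rate. They expected the three growth regimes to produce different mixing rates \cite[Remark 2.7]{FZ}.

\smallskip

All these results are upper bounds, and they leave a basic question open. Is the exponential rate really lost when the noise is unbounded? It could be lost only in the proofs, since for $\gamma<1$ dissipation dominates and the solution returns to a bounded set at a geometric rate. It could also be lost by the nudging scheme, and be restored by a better algorithm or by more observations.

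We prove that for $\gamma>1/2$ the loss can be a property of the flow itself, which neither a better algorithm nor a larger number of observed modes removes. On the torus we also find the optimal rate, up to logarithms in the exponent.

\subsection{Summary of contributions, challenges and main results}

The mechanism is as follows. An excursion of the velocity to size $a$, lasting for a time of order one, has probability about $\exp(-a^{2-2\gamma})$. If the flow is then hydrodynamically unstable at an unobserved scale, errors are multiplied by $e^{ca}$. One excursion of size $a\approx t$ therefore erases everything that was gained up to time $t$. It is much more likely than $e^{-t}$ exactly when $\gamma>1/2$.

Our results are the following. In (i) and (ii) the gain is large enough, and the resolution is fine enough for that gain.
\begin{enumerate}[(i)]
\item On a torus, let the noise and the initial velocity take values in $H^1$, and let the force be in $L^2$. Then the mean-square error decays exponentially for $\gamma<1/2$. For $1/2\le\gamma<1$ it is $O\big(\exp(-c\,t^{2-2\gamma}(\log t)^{\gamma-1})\big)$. See Theorem \ref{thm:upper}.
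\item In a bounded no-slip domain, with the class of noises of \cite{BFLZ} and $\gamma<1$, it is $O(\exp(-c\,t^{1-\gamma}))$. See again Theorem \ref{thm:upper}.
\item If the noise is moreover non-degenerate on enough low modes, the laws of the solutions converge to equilibrium in a Wasserstein distance. On the torus the rate is exponential for $\gamma<1/2$, and $\exp(-ct^\theta)$ for every $\theta<2-2\gamma$ otherwise. In a no-slip domain it is $\exp(-ct^{1-\gamma})$. See Theorem \ref{thm:mix}.
\item Our main result is a converse, valid on a torus and in the no-slip disk. For each $\gamma\in(1/2,1]$ we give an explicit noise, which acts on parallel or circular flows and may be arbitrarily small. Let any finite number of Stokes modes be observed exactly, and let the path of $W$ be known. Then every estimator has mean-square error at least
\[
c\exp\big(-C\,T^{2-2\gamma}(\log T)^2\big)\quad(\gamma<1),\qquad c\,T^{-C}\quad(\gamma=1),
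\]
at some time in $[T,T+C\log T]$ and for some initial velocity in the unit ball of $H^1$. The same lower bound holds for mixing. See Theorem \ref{thm:lower} and Corollary \ref{cor:lower}.
\end{enumerate}

Thus on the torus the threshold $1/2$ and the exponent $2-2\gamma$ are sharp. In the setting of \cite{BFLZ}, the bounded, sublinear and linear classes of noises have different optimal rates. The same is true for mixing, as expected in \cite{FZ}. We know of no earlier proof that the white-forced two-dimensional Navier--Stokes equations can have a geometric Lyapunov function and a unique attracting invariant measure, and yet fail to mix exponentially.

\smallskip

The lower bound meets three difficulties. First, the flow cannot be steered during the long wait before the excursion, since this would cost a probability $e^{-cT}$. We must let it fluctuate freely and still show that a perturbation keeps a component in the unstable direction. We use an invariant cone and a dimension count. Second, the instability must persist for a random amplitude of size about $T$, in the presence of no-slip walls. We use a quadratic form that differs from minus the energy by an operator of finite rank, so that no boundary layer analysis is needed. Third, an exponentially small perturbation must be followed until it has size one. We construct a profile whose growth rate exceeds half of its maximal strain, and then a single functional controls the nonlinear equation.

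Several ingredients come from earlier work. The basic error inequality is that of \cite{BFLZ}. The logarithmic estimate in Section \ref{sec:upper} is of Brezis--Gallou\"et type \cite{BG}, and the coupling follows the scheme of \cite{Od,BKS}. Invariant cones are borrowed from the theory of inertial manifolds \cite{FST}, and indefinite quadratic forms from Lyapunov's method for instability \cite{DK}. Comparing a spectral growth rate with a cruder a priori rate is a standard route to nonlinear instability \cite{Gr,BGS}. Broken-line profiles go back to Rayleigh \cite{Ra}. That rare excursions can destroy convergence rates is known in the numerical analysis of stochastic equations \cite{HHJ}.

\smallskip

Some questions remain open. At $\gamma=1/2$ our upper bound misses the exponential rate by a logarithm. In no-slip domains there is a gap between the exponents $1-\gamma$ and $\min(1,2-2\gamma)$. Finally, the lower bounds use a symmetry, and we do not claim them for noises that act on all modes.

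\subsection{Plan of the paper}
Section \ref{sec:setting} fixes the setting and Section \ref{sec:known} recalls the known rates. The upper bounds are proved in Section \ref{sec:upper} and the lower bounds in Section \ref{sec:lower}. Appendix \ref{app:A} contains the a priori estimates. The unstable profile is constructed in Appendix \ref{app:B}.

\section{Mathematical setting}\label{sec:setting}

\subsection{Notations}
We write $L_{HS}$ for spaces of Hilbert--Schmidt operators. The process $W$ is a cylindrical Wiener process on a separable Hilbert space $\cU$, defined on a filtered probability space that satisfies the usual conditions. Positive constants $c$ and $C$ may change from line to line and never depend on time.

\subsection{Functional spaces and operators}
We consider two cases.
\begin{itemize}
\item[\textbf{(D)}] $D\subset\mathbb R^2$ is a smooth bounded domain, with no-slip boundary conditions.
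\item[\textbf{(P)}] $D=(\mathbb R/\ell_1\mathbb Z)\times(\mathbb R/\ell_2\mathbb Z)$, and all fields have zero mean.
\end{itemize}
Let $H$ and $V$ be the usual spaces of divergence-free fields, with norms $\|u\|_H=\|u\|_{L^2}$ and $\|u\|_V=\|\nabla u\|_{L^2}$. The scalar product of $L^2$ is $(\cdot,\cdot)$ and $\Pi$ is the Leray projector. The Stokes operator $A$ has eigenvalues $0<\lambda_1\le\lambda_2\le\cdots$, and $P_N$ projects onto its first $N$ eigenfunctions. We put $\langle B(u,v),w\rangle=b(u,v,w)=\int_D(u\cdot\nabla)v\cdot w$ and recall that
\begin{equation}\label{basic}
b(u,v,w)=-b(u,w,v),\qquad \|u\|_{L^4}^2\le C\|u\|_H\|u\|_V .
\end{equation}
In case (P) we also have $b(u,u,Au)=0$. We set
\[
X=H\ \text{ in case (D)},\qquad X=V\ \text{ in case (P)}.
\]
The Wasserstein distance associated with the metric $1\wedge\|x-x'\|_H$ is denoted by $\cW$.

\subsection{Assumptions on the stochastic term}
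The true velocity solves
\begin{equation}\label{NS}
\dd u+[\nu Au+B(u,u)]\,\dd t=f\,\dd t+G(u)\,\dd W,\qquad u(0)=u_0 .
\end{equation}

\begin{Assumption}\label{ass:G}
We have $f\in V^*$, and there are $L\ge0$, $K>0$ and $\gamma\in[0,1]$ such that, for $u,v\in H$,
\[
\|G(u)-G(v)\|^2_{L_{HS}(\cU,H)}\le L\|u-v\|_H^2,\qquad
\|G(u)\|^2_{L_{HS}(\cU,H)}\le K(1+\|u\|_H^2)^\gamma .
\]
In case {\rm(P)} we also require $f\in H$ and $\|G(u)\|^2_{L_{HS}(\cU,V)}\le K(1+\|u\|_V^2)^\gamma$ for $u\in V$.
\end{Assumption}

For $u_0\in H$, equation \eqref{NS} has a pathwise unique solution with paths in $C([0,\infty);H)\cap L^2_{loc}(0,\infty;V)$; see \cite[Theorem 3.6]{FZ}. In case (P) with $u_0\in V$, the enstrophy estimate for the Galerkin approximations gives paths in $C([0,\infty);V)\cap L^2_{loc}(0,\infty;D(A))$. We denote the law of $u(t)$ by $P_t(u_0,\cdot)$.

The next assumption is condition (G3) of \cite{FZ}. It is needed only for the upper bound on mixing.

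\begin{Assumption}\label{ass:N}
There are an integer $N$ and a measurable, uniformly bounded family of linear operators $G^+(u):H\to\cU$ such that $G(u)G^+(u)=P_N$ for all $u\in H$.
\end{Assumption}

\subsection{Interpolant operators}
Observations are described by a linear map $R_h:V\to[L^2(D)]^2$ with
\begin{equation}\label{Rh}
\|\phi-R_h\phi\|_{L^2}^2\le c_0h^2\|\phi\|_V^2 .
\end{equation}
Examples are averages over cells of diameter $h$ (volume elements), and $R_h=P_N$ with $c_0h^2=1/\lambda_{N+1}$. The data assimilation equation, which is well posed in the same sense as \eqref{NS}, is
\begin{equation}\label{DA}
\dd U+[\nu AU+B(U,U)]\,\dd t=[f-\mu\Pi R_h(U-u)]\,\dd t+G(U)\,\dd W,\qquad U(0)=U_0\in H .
\end{equation}

\section{Data assimilation with multiplicative noise: the known rates}\label{sec:known}

In our notation, the result of Bessaih, Ferrario, Landoulsi and Zanella reads as follows. We recall it for comparison only.

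\begin{theorem}[{\cite[Theorem 4.2]{BFLZ}}]\label{thm:known}
Let Assumption \ref{ass:G} hold in case {\rm(D)}, with $\nu\lambda_1>6K$ if $\gamma=1$. There is an explicit $\mu_0$ such that, for $\mu_0<\mu\le\nu/(c_0h^2)$, the error $\EE\|U(t)-u(t)\|_H^2$ is
\begin{enumerate}[(i)]
\item $O(e^{-ct})$ if $\gamma=0$;
\item $O(t^{-p})$ for every $p>0$ if $0<\gamma<1$;
\item $O(t^{-p})$ for some $p>0$ if $\gamma=1$.
\end{enumerate}
\end{theorem}

\section{Data assimilation with multiplicative noise: upper bounds}\label{sec:upper}

In this section $\gamma<1$. We measure the size of the forcing by
\[
\varkappa=K+K^{1/(1-\gamma)}+\|f\|^2,
\]
where $\|f\|$ is the norm of $V^*$ in case (D) and of $H$ in case (P).

\subsection{Convergence in expectation}

\begin{theorem}\label{thm:upper}
Let Assumption \ref{ass:G} hold with $\gamma<1$, and let $R_h$ satisfy \eqref{Rh}. There is $C_0=C_0(D,\nu,\gamma)$ with the following property. Put
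\[
\mu_*=L+C_0\varkappa\ \text{ in case {\rm(D)}},\qquad
\mu_*=L+C_0\sqrt{\varkappa\log(2+\varkappa)}\ \text{ in case {\rm(P)}},
\]
and assume that $\mu_*<\mu\le\nu/(c_0h^2)$. Then
\[
\EE\|U(t)-u(t)\|_H^2\le Ce^{-c\varphi(t)},\qquad t\ge2,
\]
uniformly for $(u_0,U_0)$ in bounded subsets of $X\times H$, where
\[
\varphi(t)=\begin{cases}
t^{1-\gamma}&\text{in case {\rm(D)}},\\
t&\text{in case {\rm(P)} with }\gamma<1/2,\\
t^{2-2\gamma}(\log t)^{\gamma-1}&\text{in case {\rm(P)} with }1/2\le\gamma<1 .
\end{cases}
\]
\end{theorem}

We begin with the error inequality. In case (P) the growth rate $\Lambda(u)$ below is almost linear in $u$, and this produces the threshold $1/2$.

\begin{lemma}\label{lem:error}
Let $\Lambda(u)=C\|u\|_V^2$ in case {\rm(D)} and $\Lambda(u)=C\|Au\|_H\sqrt{\log(2+\|u\|_V)}$ in case {\rm(P)}, with $C=C(D,\nu)$ large enough. If $0\le\mu\le\nu/(c_0h^2)$, then
\[
\EE\Big[e^{(\mu-L)t-\int_0^t\Lambda(u)\,\dd s}\,\|U(t)-u(t)\|_H^2\Big]\le\|U_0-u_0\|_H^2 .
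\]
\end{lemma}

\begin{proof}
We first check that
\begin{equation}\label{Lambda}
2|b(r,u,r)|\le\nu\|r\|_V^2+\Lambda(u)\|r\|_H^2 .
\end{equation}
In case (D) this follows from \eqref{basic} and Young's inequality. In case (P), split $u=u_1+u_2$ into the frequencies below and above $k=2+\|u\|_V$. The Cauchy--Schwarz inequality on the Fourier side gives $\|\nabla u_1\|_\infty\le C\sqrt{\log k}\,\|Au\|_H$. To $u_2$ we apply the estimate of case (D), noting that $\|u_2\|_V^2\le k^{-1}\|u\|_V\|Au\|_H\le\|Au\|_H$. This proves \eqref{Lambda}.

Next, \eqref{Rh} gives
\begin{equation}\label{feedback}
-2\mu(R_hr,r)\le-\mu\|r\|_H^2+\mu\|r-R_hr\|_{L^2}^2\le-\mu\|r\|_H^2+\nu\|r\|_V^2 .
\end{equation}
By It\^o's formula, $r=U-u$ therefore satisfies $\dd\|r\|_H^2\le(L-\mu+\Lambda(u))\|r\|_H^2\,\dd t+\dd M$, where $M$ is a local martingale. So the process in the statement is a nonnegative local supermartingale, and Fatou's lemma concludes.
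\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Put
\[
\cE=1+\frac{\|u\|_X^2}{\varkappa},\qquad \cD=1+\frac{\|A^{1/2}u\|_X^2}{\lambda_1\varkappa}\ \ge\ \cE .
\]
By the choice of $\varkappa$ we have $\|G(u)\|^2_{L_{HS}(\cU,X)}\le2\varkappa\cE^\gamma$. The nonlinear term does not contribute to It\^o's formula for $\|u\|_X^2$. Hence
\begin{equation}\label{energy}
\dd\cE+c_1\cD\,\dd t\le c_2\cE^\gamma\,\dd t+\dd M,\qquad \dd[M]\le c_2\cE^{1+\gamma}\,\dd t,
\end{equation}
where $c_1$ and $c_2$ depend only on $\nu$ and $\lambda_1$.

We apply Lemma \ref{lem:tail}(a). In case (D) we take $\Phi(x)=x$. Then $\Lambda(u)\le C\varkappa\,\Phi'(\cE)\cD$ and $m(t)\le Ct^\gamma$. In case (P) we take the concave function $\Phi(x)=\sqrt{x(1+\log x)}$, which satisfies $\Phi/2\le x\Phi'\le\Phi$. Since $\sqrt{\cD}\le\cD/\sqrt{\cE}$,
\[
\Lambda(u)\le C\sqrt{\varkappa\log(2+\varkappa)}\,\sqrt{\cD(1+\log\cE)}\le C\sqrt{\varkappa\log(2+\varkappa)}\;\Phi'(\cE)\cD .
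\]
Moreover $\Phi'(x)x^\gamma\le\Phi(x)x^{\gamma-1}$. The last function is bounded if $\gamma<1/2$ and increasing if $\gamma\ge1/2$. In the second case $m(t)\le Ct\,(t^2/\log t)^{\gamma-1}$. In all cases $t/m(t)\ge c\varphi(t)$. So, for a suitable $C_0$,
\begin{equation}\label{LD}
\PP\Big(\int_0^t\Lambda(u)\,\dd s>(\mu_*-L)t\Big)\le Ce^{-c\varphi(t)} .
\end{equation}

By \eqref{feedback} and \eqref{Rh}, $-2\mu(R_h(U-u),U)\le\nu\|U\|_V^2+C\|u\|_V^2$. If $C'$ is large, the process $1+\|U\|_H^2+C'\|u\|_H^2$ thus satisfies an inequality of the form \eqref{energy} with $\cD=\cE$. Lemma \ref{lem:tail}(b) gives $\sup_t\EE\|U(t)-u(t)\|_H^4\le C$.

We use the Cauchy--Schwarz inequality on the event in \eqref{LD}, and Lemma \ref{lem:error} on its complement. This yields
\[
\EE\|U(t)-u(t)\|_H^2\le Ce^{-c\varphi(t)}+e^{-(\mu-\mu_*)t}\|U_0-u_0\|_H^2 .\qedhere
\]
\end{proof}

\subsection{Convergence to equilibrium}

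\begin{theorem}\label{thm:mix}
Let Assumptions \ref{ass:G} and \ref{ass:N} hold with $\gamma<1$ and $\nu\lambda_{N+1}>\mu_*$. In case {\rm(D)} let $\theta=1-\gamma$. In case {\rm(P)} let $\theta=1$ if $\gamma<1/2$, and let $\theta\in(0,2-2\gamma)$ otherwise. Then
\[
\cW\big(P_t(x,\cdot),P_t(x',\cdot)\big)\le C\big(1+\|x\|_X^2+\|x'\|_X^2\big)e^{-ct^\theta},\qquad x,x'\in X,\quad t\ge0 .
\]
\end{theorem}

An invariant measure exists by the Krylov--Bogoliubov argument \cite[Section 5.1]{FZ}, and every invariant measure integrates $\|\cdot\|_V^2$ by the energy inequality. The theorem therefore shows that it is unique and attracts $P_t(x,\cdot)$ at the stated rate.

\begin{proof}
\emph{Step 1: a coupling.} Take $R_h=P_N$ and $\mu=\nu\lambda_{N+1}$, and start $(u,U)$ from $(x,x')$. The process $U$ solves \eqref{NS} with $W$ replaced by $W+\mu\int_0^\cdot G^+(U)(u-U)\,\dd s$. By Girsanov's theorem, the law of $U(1)$ has a density $q(x,x';\cdot)$ with respect to $P_1(x',\cdot)$. Its relative entropy is at most $C\,\EE\int_0^1\|U-u\|_H^2\,\dd s$.

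We define a Markov chain $(x_n,x_n')$ by describing its first step. Put $x_1=u(1)$. With conditional probability $1\wedge q(x,x';U(1))^{-1}$, declare the step successful and put $x_1'=U(1)$. Otherwise draw $x_1'$ from the normalization of $(1-q)_+P_1(x',\cdot)$. Both components of this chain have transition kernel $P_1$.

Let $\tau$ be the index of the first unsuccessful step. Before $\tau$ the chain can be realized as $(u(n),U(n))$. Put $q_j=q(u(j-1),U(j-1);U(j))$ and $h_j=C\,\EE\int_{j-1}^j\|U-u\|_H^2\,\dd s$. Pinsker's inequality and the bound $q\log(1/q)\le1-q$ give $\EE\log^+q_j\le h_j+\sqrt{h_j}$. Moreover,
\[
\PP(\tau=j)\le\EE\log^+q_j,\qquad
\PP(\tau=\infty)=\EE\prod_j(1\wedge q_j^{-1})\ge\exp\Big(-\sum_j\EE\log^+q_j\Big).
\]
By Theorem \ref{thm:upper}, uniformly for $(x,x')$ in a bounded subset of $X^2$,
\begin{equation}\label{attempt}
\PP(\tau=j)\le Ce^{-cj^\theta},\qquad\PP(\tau=\infty)\ge p>0,\qquad
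\EE\big[\|x_n-x_n'\|_H;\ \tau>n\big]\le Ce^{-cn^\theta}.
\end{equation}

\emph{Step 2: repeated attempts.} Let $\mathcal V_n=1+\|x_n\|_X^2+\|x_n'\|_X^2$. By \eqref{energy}, the conditional expectation of $\mathcal V_{n+1}$ given the past is at most $e^{-c}\mathcal V_n+C$. So for $R$ large the hitting time $s_0$ of $\mathcal S=\{\mathcal V\le R\}$ satisfies $\EE e^{cs_0}\le\mathcal V_0^{1/2}$ for some $c>0$.

Start the chain in $\mathcal S$, and let $\tau'$ be its first visit to $\mathcal S$ at or after $\tau$. By \eqref{attempt} and the Cauchy--Schwarz inequality, for small $c'>0$,
\[
\EE\big[e^{c'(\tau')^\theta};\ \tau<\infty\big]\le\sum_je^{c'j^\theta}\,\EE\big[\mathcal V_j^{1/2};\ \tau=j\big]\le C .
\]
By H\"older's inequality the left side is at most $1-p/2$ once $c'$ is decreased further.

For a general starting point, define $s_{k+1}$ as $s_k$ plus the time $\tau'$ of the chain restarted at $s_k$. Since $s\mapsto s^\theta$ is subadditive, the strong Markov property gives
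\[
\EE\big[e^{c's_k^\theta};\ s_k<\infty\big]\le\mathcal V_0^{1/2}(1-p/2)^k .
\]
Either some finite $s_k$ exceeds $n/2$, or all steps after some $s_k\le n/2$ are successful. Summing over $k$ and using \eqref{attempt}, we get $\EE[1\wedge\|x_n-x_n'\|_H]\le C\mathcal V_0e^{-cn^\theta}$. This is the claim at integer times. For general $t$, first run both solutions for the time $t-\lfloor t\rfloor$.
\end{proof}

\section{Data assimilation with multiplicative noise: lower bounds}\label{sec:lower}

In this section $f=0$, the viscosity $\nu>0$ is arbitrary, and $D$ is either the unit disk with no-slip conditions or a torus.

Let $\cR_\vartheta$ be the action on vector fields of the rotation by $\vartheta$ in the disk, or of the translation by $\ell_1\vartheta/2\pi$ in $x_1$ on the torus. It commutes with $A$ and $B$. We have $H=\bigoplus_{j\ge0}H_j$, where $H_j$ consists of the real fields with frequencies $\pm j$ under this action. The elements of $H_0$ are the circular flows $z=\Omega(r)x^\perp$, $r=|x|$, or the parallel flows $z=(z_1(x_2),0)$. The map $B$ vanishes on pairs of such flows.

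Let $(\phi_k)_{k\ge1}$ be an orthonormal basis of $H_0$ with $A\phi_k=\alpha_k\phi_k$ and $\alpha_1\le\alpha_2\le\cdots$. With independent Brownian motions $W_k$, we take
\begin{equation}\label{noise}
G(u)\,\dd W=g(u)\sum_{k\ge1}\sigma_k\phi_k\,\dd W_k,\qquad g(u)=\big(1+(u,\phi_1)^2\big)^{\gamma/2},
\end{equation}
where
\begin{equation}\label{sigma}
\sigma_k\neq0\ \text{ for all }k,\qquad\sum_k\alpha_k^3\sigma_k^2<\infty,\qquad\text{and}\quad\sigma_1^2<2\nu\alpha_1\ \text{ if }\gamma=1 .
\end{equation}
Assumption \ref{ass:G} holds. Its constants $K$ and $L$ become arbitrarily small when all $\sigma_k$ are multiplied by a small number.

We call $R_h$ \emph{$n_0$-blind} if it vanishes on $H_j\cap V$ for every positive multiple $j$ of $n_0$. Each projection $P_N$ is $n_0$-blind for large $n_0$. On the torus, so are the volume elements of a uniform rectangular grid with $n_0$ columns.

\begin{theorem}\label{thm:lower}
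Let $\gamma\in(1/2,1]$, let $G$ be given by \eqref{noise}--\eqref{sigma}, and let $n_0\ge1$. There are $c,C>0$ with the following property. For every $T\ge2$ there are a time $t\in[T,T+C\log T]$ and smooth data $u_0^\pm$ with $\|u_0^\pm\|_V\le1$, such that the corresponding solutions $u^\pm$ of \eqref{NS}, driven by the same $W$, satisfy:
\begin{enumerate}[(i)]
\item almost surely, $R_hu^+$ and $R_hu^-$ coincide as functions of time, for every $n_0$-blind $R_h$;
\item $\PP\big(\|u^+(t)-u^-(t)\|_H\ge c\big)\ge\delta(T)$, where
\[
\delta(T)=\begin{cases}\exp\big(-C\,T^{2-2\gamma}(\log T)^2\big)&\text{if }\gamma<1,\\ T^{-C}&\text{if }\gamma=1;\end{cases}
\]
\item $u^-=\cR_\vartheta u^+$ for some fixed $\vartheta$.
\end{enumerate}
\end{theorem}

\begin{coro}\label{cor:lower}
In the situation of Theorem \ref{thm:lower}, let $R_h$ be $n_0$-blind.
\begin{enumerate}[(a)]
\item For every measurable $H$-valued function $\hat u$ of the paths of the observations and of the noise,
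\[
\max_\pm\ \EE\|\hat u(R_hu^\pm,W)-u^\pm(t)\|_H^2\ge c\,\delta(T).
\]
This applies in particular to the solution of \eqref{DA}, whatever $\mu$ and $U_0$ are.
\item $\cW\big(P_t(u_0^+,\cdot),P_t(0,\cdot)\big)\ge c\,\delta(T)$.
\end{enumerate}
\end{coro}

\begin{proof}
In (a) the estimator takes the same value for both signs, so the triangle inequality and (ii) apply. For (b), use the test function $1\wedge\frac12\|u-\cR_\vartheta u\|_H$. It vanishes on $H_0$, and the solution started from $0$ stays in $H_0$.
\end{proof}

\begin{remark}
The noise does not depend on $n_0$, so refining the observations changes only the constants. For small $\sigma_k$ and fine observations, Theorem \ref{thm:known} applies in the disk, and Theorem \ref{thm:upper} applies in both geometries if $\gamma<1$. In particular, on the torus with $1/2<\gamma<1$, the smallest worst-case error over $t\ge T$ and $\|u_0\|_V\le1$ that any algorithm can reach is $\exp(-T^{2-2\gamma+o(1)})$, and nudging reaches it.

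Assumption \ref{ass:N} holds whenever $P_NH\subset H_0$. In the disk this is true for $N=1$. On the torus it is true for any prescribed $N$ if $\ell_1/\ell_2$ is small. For $\gamma<1$ and small $\sigma_k$ we also have $\mu_*<\nu\lambda_{N+1}$. Theorem \ref{thm:mix} then gives a unique attracting invariant measure, while Corollary \ref{cor:lower}(b) excludes exponential mixing.
\end{remark}

\begin{remark}
The data $u_0^\pm$ depend on $T$. Giving each of them a weight proportional to $T^{-2}$, $T=2,3,\dots$, we obtain a single initial law on the unit ball of $V$. For this law the lower bounds hold for all integers $T\ge2$, with a larger $C$.
\end{remark}

\subsection{Linear estimates}
For a Lipschitz flow $z\in H_0$ put $\cL_zw=-B(z,w)-B(w,z)$. This operator preserves each $H_j$ and vanishes on $H_0$. We define the maximal strain of $z$ by $s(z)=\frac12\|r\Omega'\|_\infty$ in the disk and $s(z)=\frac12\|z_1'\|_\infty$ on the torus. It is the largest norm of the symmetric part of $\nabla z$, so
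\begin{equation}\label{strain}
|(\cL_zw,w)|\le s(z)\|w\|_H^2\le\|\nabla z\|_\infty\|w\|_H^2 .
\end{equation}

\begin{lemma}\label{lem:sector}
Let $n\ge2$. The following hold with constants that depend on $n$.
\begin{enumerate}[(a)]
\item $\cL_z$ is bounded on $H_n$, with norm at most $C\|\nabla z\|_\infty$. If $z$ is smooth, it is the sum of a skew-adjoint operator and a compact one.
\item $\|w\|_\infty\le C\|w\|_V$ for $w\in H_n\cap V$.
\item The distinct eigenvalues $\kappa_1<\kappa_2<\cdots$ of $A$ on $H_n$ have multiplicity at most four, and satisfy $\kappa_m\le Cm^2$ and $\kappa_{m+1}-\kappa_m\ge cm$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\theta$ denote the polar angle. In the disk and on the torus we have, respectively,
\begin{equation}\label{Lz}
\cL_zw=-\Pi\big[\Omega\,\partial_\theta w+\Omega\,w^\perp+\Omega'\,(x\cdot w)\,e_\theta\big],\qquad
\cL_zw=-\Pi\big[z_1\partial_1w+z_1'\,w_2\,e_1\big].
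\end{equation}
The norm bound follows, because $\partial_\theta$ and $\partial_1$ are bounded on $H_n$. In each formula all terms but the last are skew-adjoint. If $\psi$ is the stream function of $w$, then $x\cdot w=-\partial_\theta\psi$ and $w_2=\partial_1\psi$. These maps are bounded from $H_n$ to $H^1(D)$, hence compact into $L^2(D)$.

(b) On the torus this is the one-dimensional Sobolev inequality. In the disk the Cartesian components of $w$ are sums of terms $\chi(r)e^{il\theta}$ with $|l|=n\pm1\ne0$, and $|\chi|^2\le\int_0^1(|\chi'|^2+r^{-2}|\chi|^2)\,r\,\dd r$.

(c) On the torus $\kappa_m=(2\pi n/\ell_1)^2+(2\pi(m-1)/\ell_2)^2$. In the disk the eigenfunctions have stream functions $\big(J_n(\sqrt\kappa\,r)-J_n(\sqrt\kappa)\,r^n\big)e^{\pm in\theta}$, and the no-slip condition reads $J_{n+1}(\sqrt\kappa)=0$. The positive zeros of $J_{n+1}$ have spacings that tend to $\pi$ \cite[Chapter XV]{Wa}.
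\end{proof}

The next lemma is proved in Appendix \ref{app:B}.

\begin{lemma}\label{lem:profile}
For every sufficiently large $n$ there is a finite linear combination $\bar z$ of the $\phi_k$ such that $(\bar z,\phi_1)\ne0$ and $\cL_{\bar z}$ has, on the complexification of $H_n$, an eigenvalue with real part larger than $s(\bar z)/2$.
\end{lemma}

From now on we fix such an $n\ge2$ that is a multiple of $n_0$, and such a $\bar z$. Constants may depend on them. Let $E_m\subset H_n$ be the sum of the eigenspaces of $\kappa_1,\dots,\kappa_m$, and let $\Pi_m$ be the orthogonal projection onto $E_m$.

\begin{lemma}\label{lem:form}
There are $\beta>s(\bar z)/2$, an integer $m_0$ and a symmetric operator $\cK=\Pi_{m_0}\cK\Pi_{m_0}$ such that $\cC=\cK-I$ and $Q(v)=(\cC v,v)$ satisfy
\begin{equation}\label{Lyap}
2(\cL_{\bar z}v,\cC v)\ge2\beta Q(v)+\tfrac\beta2\|v\|_H^2,\qquad v\in H_n .
\end{equation}
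Moreover $Q(\psi_*)>0$ for some unit vector $\psi_*\in E_{m_0}$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:sector}(a), the spectrum of $\cL_{\bar z}$ in the open right half-plane consists of isolated eigenvalues of finite multiplicity. Choose $\beta>s(\bar z)/2$ such that $\mathcal M=\cL_{\bar z}-\beta$ has no spectrum on the imaginary axis and has some spectrum to its right. Let $\pi_+$ and $\pi_-$ be the Riesz projections for the right and left half-planes, and put
\[
(\cC_0v,v)=2\beta\int_0^\infty\Big(\|e^{-t\mathcal M}\pi_+v\|_H^2-\|e^{t\mathcal M}\pi_-v\|_H^2\Big)\,\dd t ,
\]
with $\cC_0$ symmetric. Differentiation along $e^{t\mathcal M}v$ gives
\[
2(\mathcal Mv,\cC_0v)=2\beta\big(\|\pi_+v\|_H^2+\|\pi_-v\|_H^2\big)\ge\beta\|v\|_H^2 .
\]
The form is positive on the range of $\pi_+$. This range is finite-dimensional, and $e^{t\mathcal M}\pi_-$ is a compact perturbation of $e^{-\beta t}$ times a unitary operator. The integral converges in operator norm, so $\cC_0+I$ is compact. Hence $\cK=\Pi_{m_0}(\cC_0+I)\Pi_{m_0}$ tends to $\cC_0+I$ in norm as $m_0\to\infty$. For large $m_0$ we obtain \eqref{Lyap} and a vector $v$ with $Q(v)>0$. Finally, $Q(\Pi_{m_0}v)\ge Q(v)$.
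\end{proof}

\subsection{Pathwise amplification}
Let $z$ be a continuous path in $H_0\cap C^1(\bar D)$. We study the deterministic equation
\begin{equation}\label{w}
\dot w+\nu Aw=\cL_zw-B(w,w)+\langle B(w,w),\phi_1\rangle\phi_1,\qquad w(0)\in H_n .
\end{equation}
The last term keeps $(w,\phi_1)=0$, so that $G(z+w)=G(z)$. It will be removed later by Girsanov's theorem. The nonlinearity in \eqref{w} does no work, and the equation is well posed by the usual Galerkin argument. By \eqref{strain},
\begin{equation}\label{wenergy}
\frac{\dd}{\dd t}\|w\|_H^2+2\nu\|w\|_V^2\le2\|\nabla z\|_\infty\|w\|_H^2 .
\end{equation}
We write $w=v+y$ with $v\in H_n$ and $y\perp H_n$. We denote by $S(t)$ the solution operator, from time $0$, of the linear equation $\dot v+\nu Av=\cL_zv$ in $H_n$.

We say that $z$ is a \emph{burst} on a time interval if, on that interval,
\begin{equation}\label{burst}
z(t)=a(t)\big(\bar z+\eta(t)\big),\qquad a(t)\ge a_0,\qquad\|\nabla\eta(t)\|_\infty\le\delta_0,
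\end{equation}
with $a$ continuous. The constants $a_0$ and $\delta_0$ are fixed in the next lemma.

\begin{lemma}\label{lem:Chetaev}
There are $a_0,\delta_0,\varepsilon_1>0$ and $\varrho\in(0,1)$ such that $F=Q(v)-\varepsilon_1\|y\|_H$ satisfies, in integrated form,
\begin{equation}\label{Chetaev}
\dot F\ge2\beta aF+\tfrac\beta4\,a\|v\|_H^2
\end{equation}
during a burst, as long as $\|w\|_H\le\varrho$. For solutions $v$ of the linear equation, \eqref{Chetaev} holds with $F=Q(v)$ and with no smallness condition.
\end{lemma}

\begin{proof}
The operator $A\cK$ is bounded, so $-2\nu\langle Av,\cC v\rangle\ge2\nu\|v\|_V^2-C\|v\|_H^2$. By \eqref{basic},
\[
|\langle B(w,w),\cC v\rangle|\le\|w\|_{L^4}^2\|\cC v\|_V\le C\varrho\big(\|v\|_V^2+\|y\|_V^2\big).
\]
With \eqref{Lyap} and Lemma \ref{lem:sector}(a) we get
\begin{equation}\label{dQ}
\frac{\dd}{\dd t}Q(v)\ge2\beta aQ(v)+\Big(\tfrac\beta2a-C\delta_0a-C\Big)\|v\|_H^2+2\nu\|v\|_V^2-C\varrho\big(\|v\|_V^2+\|y\|_V^2\big).
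\end{equation}
Choose $\delta_0$ small and $a_0$ large, so that the coefficient of $\|v\|_H^2$ is at least $\beta a/4$ and $s(\bar z)+\delta_0\le2\beta$. For the linear equation the last term is absent, and the claim follows.

We turn to $y$. We have $\langle B(w,w),y\rangle=b(v,v,y)+b(y,v,y)$. By Lemma \ref{lem:sector}(b) and \eqref{basic},
\[
|b(v,v,y)|\le C\|v\|_V^2\|y\|_H,\qquad|b(y,v,y)|\le\tfrac\nu2\|y\|_V^2+C\|v\|_V^2\|y\|_H^2 .
\]
Since $s(z)\le2\beta a$ and $\|y\|_H\le1$, it follows that
\[
\frac12\frac{\dd}{\dd t}\|y\|_H^2+\frac\nu2\|y\|_V^2\le2\beta a\|y\|_H^2+C'\|v\|_V^2\|y\|_H .
\]
Divide by $(\|y\|_H^2+\epsilon^2)^{1/2}$, which is at most $2\varrho$ for $\epsilon\le\varrho$, and let $\epsilon\to0$. In integrated form,
\[
\frac{\dd}{\dd t}\|y\|_H+\frac{\nu}{4\varrho}\|y\|_V^2\le2\beta a\|y\|_H+C'\|v\|_V^2 .
\]
We multiply this by $\varepsilon_1=\nu/C'$ and subtract it from \eqref{dQ}. For small $\varrho$ the coefficients of $\|v\|_V^2$ and $\|y\|_V^2$ are nonnegative, and \eqref{Chetaev} follows.
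\end{proof}

The next proposition shows that a sufficiently large burst undoes any previous period of decay.

\begin{prop}\label{prop:amplify}
There are constants $C_1,C_2,C_3\ge2$ and $c_*>0$ with the following property. Let $\Gamma,T_1\ge1$ and put
\[
\cA=\Gamma^2T_1,\qquad m=\lceil C_1\Gamma\rceil,\qquad\varepsilon=e^{-C_2\cA}.
\]
Let $\psi_1,\dots,\psi_d$ be an orthonormal basis of $E_m$. Then $\|\varepsilon\psi_i\|_V\le1$ for all $i$. Suppose that $\|\nabla z\|_\infty\le\Gamma$ on $[0,T_1]$, and that $z$ is a burst on $[T_1,T_2]$ with $\int_{T_1}^{T_2}a\,\dd t=C_3\cA$.

Then, for at least one $i$, the solution of \eqref{w} with $w(0)=\varepsilon\psi_i$ satisfies $\|v\|_H\ge c_*$ on a subinterval of $[T_1,T_2]$ of length $c_*/\max a$, and $\|w\|_H\le1$ up to the end of that subinterval.
\end{prop}

\begin{proof}
\emph{Step 1: the period before the burst.} Fix $\varepsilon_0\in(0,1)$ such that $Q\ge Q(\psi_*)/2$ on the closed ball of radius $\varepsilon_0$ around $\psi_*$. For a solution $v$ of the linear equation put $p=\Pi_mv$, $q=v-p$ and $\Theta=\varepsilon_0^2\|p\|_H^2-\|q\|_H^2$. By Lemma \ref{lem:sector}(a), on $[0,T_1]$,
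\[
\dot\Theta+\nu(\kappa_m+\kappa_{m+1})\Theta\ge\nu(\kappa_{m+1}-\kappa_m)\big(\varepsilon_0^2\|p\|_H^2+\|q\|_H^2\big)-C\Gamma\|v\|_H^2 .
\]
By Lemma \ref{lem:sector}(c) we can fix $C_1\ge m_0$ so large that the right side is nonnegative. If $v(0)\in E_m$, we conclude that
\[
\|q(T_1)\|_H\le\varepsilon_0\|p(T_1)\|_H,\qquad\|p(T_1)\|_H\ge e^{-C\cA}\|v(0)\|_H .
\]
Thus $\Pi_mS(T_1)$ is injective on the finite-dimensional space $E_m$, and therefore maps it onto itself. Let $v_*\in E_m$ be the preimage of $\psi_*$. Then
\[
\|v_*\|_H\le e^{C\cA},\qquad Q(S(T_1)v_*)\ge Q(\psi_*)/2 .
\]

\emph{Step 2: choice of a basis vector.} Put $\bar a(t)=\int_{T_1}^ta\,\dd s$. Let $M$ be a large constant, to be fixed in Step 3; we shall have $C_3>M$. Define $T'$ by $\bar a(T')=M\cA$, and set
\[
I(v_0)=\int_{T_1}^{T'}a\,e^{-2\beta\bar a}\,\|S(t)v_0\|_H^2\,\dd t .
\]
Since $Q\le C\|\cdot\|_H^2$, the linear case of Lemma \ref{lem:Chetaev} gives $Q(S(t)v_*)\ge c\,e^{(2\beta+c')\bar a(t)}$ for some $c'>0$. Hence $I(v_*)\ge c(e^{c'M\cA}-1)$. Now $\sqrt I$ is a seminorm and $d\le4m\le e^{C\cA}$. So for $M\ge1$ there is an index $i$ with
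\begin{equation}\label{Ii}
I(\psi_i)\ge e^{(c'M-C)\cA},
\end{equation}
where $C$ does not depend on $M$.

\emph{Step 3: the functional $F$ becomes positive.} Let $w(0)=\varepsilon\psi_i$ and $\Sigma(t)=\int_0^t\|\nabla z\|_\infty\,\dd s$. By \eqref{wenergy},
\begin{equation}\label{wbound}
\|w(t)\|_H^2+2\nu\int_0^t\|w\|_V^2\,\dd s\le\varepsilon^2e^{2\Sigma(t)} .
\end{equation}
The difference $\tilde w=w-\varepsilon S(\cdot)\psi_i$ is orthogonal to $\phi_1$. By \eqref{basic} and Young's inequality,
\[
\frac{\dd}{\dd t}\|\tilde w\|_H^2\le2\|\nabla z\|_\infty\|\tilde w\|_H^2+C\|w\|_H^2\|w\|_V^2 .
\]
Therefore $\|y(t)\|_H\le\|\tilde w(t)\|_H\le C\varepsilon^2e^{3\Sigma(t)}$. As $\Sigma(T_1)\le\cA$, we get $F(T_1)\ge-C\varepsilon^2e^{3\cA}$.

We have $\Sigma(T')\le(1+CM)\cA$. Given $M$, choose $C_2$ so large that $\varepsilon e^{3\Sigma(T')}\le\varrho/4$ and $\varepsilon\sqrt{\kappa_m}\le1$. On $[0,T']$ we then have $\|w\|_H\le\varrho/4$ and $\|\tilde w\|_H\le C\varepsilon$. Integrating \eqref{Chetaev} gives
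\[
e^{-2\beta M\cA}F(T')\ge F(T_1)+\frac\beta4\int_{T_1}^{T'}a\,e^{-2\beta\bar a}\|v\|_H^2\,\dd t
\ge\varepsilon^2\Big(\frac\beta8I(\psi_i)-Ce^{3\cA}\Big),
\]
with $C$ independent of $M$ and $C_2$. By \eqref{Ii} we can fix $M$, and then $C_2$, so that $F(T')\ge\varepsilon^2$.

\emph{Step 4: growth to size one.} After $T'$, and as long as $\|w\|_H\le\varrho$, inequality \eqref{Chetaev} gives
\[
\varepsilon^2e^{2\beta(\bar a(t)-M\cA)}\le F(t)\le C\varrho^2 .
\]
If $C_3$ is large, this fails at $t=T_2$. So $\|w\|_H$ first reaches $\varrho$ at some time $\tau\in(T',T_2)$. During the burst, $\|w\|_H$ grows at a rate at most $C\max a$, by \eqref{wenergy}. Since $\|w(T')\|_H\le\varrho/4$, the interval $[\tau-c/\max a,\tau]$ lies in $[T',\tau]$ for small $c$, and $\|w\|_H\ge\varrho/2$ on it. There we also have $F>0$, so that $\varepsilon_1\|y\|_H\le C\|v\|_H^2$. These two facts bound $\|v\|_H$ from below by a positive constant.
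\end{proof}

\subsection{The probability of a burst}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put $|z|_3=\|A^{3/2}z\|_H$, so that $\|\nabla z\|_\infty\le C|z|_3$. Fix $\delta_1>0$ such that
\[
|\eta|_3\le2\delta_1\quad\Longrightarrow\quad\|\nabla\eta\|_\infty\le\delta_0\ \text{ and }\ |(\eta,\phi_1)|\le\tfrac12|(\bar z,\phi_1)| .
\]
Let $R\ge1$ and $\omega>0$ be constants, independent of $T$, to be chosen below. Define
\[
a(t)=Re^{\omega(t-T)},\qquad\mathsf h(t)=\mathbf 1_{\{t\ge T\}}\,(\partial_t+\nu A)\big[(a(t)-R)\bar z\big].
\]
Let $z$ solve
\[
\dd z+\nu Az\,\dd t=\mathsf h\,\dd t+G(z)\,\dd W,\qquad z(0)=0 .
\]
By \eqref{sigma}, $z$ has continuous paths in $H_0\cap D(A^{3/2})$.

\emph{Step 1: free evolution on $[0,T]$.} If $\gamma<1$, the process $\cE=1+|z|_3^2$ satisfies an inequality of the form \eqref{energy} on $[0,T]$ with $\cD=\cE$. Let $\Psi$ be as in Lemma \ref{lem:tail}(b). If $\gamma=1$, let $\Psi=1+|z|_3^2+C'(z,\phi_1)^2$ with $C'$ large, and use $\sigma_1^2<2\nu\alpha_1$. In both cases the drift of $\Psi$ is at most $C-c\Psi$. Therefore
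\[
\EE\Psi(T)\le C,\qquad\PP\Big(\sup_{[0,T]}\Psi\ge x\Big)\le CT/x .
\]
We can thus fix $R$ so that, with probability at least $1/2$,
\begin{equation}\label{quiet}
|z(T)|_3\le\frac{R\delta_1}2,\qquad\sup_{[0,T]}\|\nabla z\|_\infty\le\Gamma,\qquad\text{where }\
\Gamma^2=\begin{cases}C(\log T)^{1/(1-\gamma)}&\text{if }\gamma<1,\\ CT&\text{if }\gamma=1 .\end{cases}
\end{equation}

\emph{Step 2: the burst.} For $t\ge T$ put $\zeta=a^{-1}\big(z-(a-R)\bar z\big)$. Then
\[
\dd\zeta=-(\nu A+\omega)\zeta\,\dd t+a^{-1}G(z)\,\dd W .
\]
Let $Y=|\zeta|_3^2/\delta_1^2$. While $Y\le1$ we have $g(z)\le Ca$, with $C$ independent of $\omega$. So the drift of $Y$ is at most $C''-2\omega Y$, and we choose $\omega=C''$. The drift of $(1-Y)^2$ is then at least
\[
2\omega(1-Y)(2Y-1)\ge-2\omega(1-Y)^2 .
\]
On the event \eqref{quiet} we have $Y(T)\le1/4$. The process $e^{2\omega(t-T)}(1-Y)^2$, stopped when $Y$ reaches $1$, is a submartingale. Hence, for any $T_2>T$, the event $\Xi$ that \eqref{quiet} holds and $Y<1$ on $[T,T_2]$ satisfies
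\[
\PP(\Xi)\ge\tfrac14e^{-2\omega(T_2-T)}=\tfrac14\big(R/a(T_2)\big)^2 .
\]

We have $z=a(\bar z+\eta)$ with $\eta=\zeta-e^{-\omega(t-T)}\bar z$. Let $T_1=T+t_0$, where the constant $t_0$ is so large that $e^{-\omega t_0}|\bar z|_3\le\delta_1$ and $a(T_1)\ge a_0$. On $\Xi$ the path $z$ is then a burst on $[T_1,T_2]$, and $g(z)\ge ca^\gamma$ on $[T,T_2]$. After enlarging the constant in $\Gamma$, we also have $\Gamma\ge1$ and $\|\nabla z\|_\infty\le\Gamma$ on $[0,T_1]$.

Put $\cA=\Gamma^2T_1$ and define $T_2$ by $\int_{T_1}^{T_2}a\,\dd t=C_3\cA$. Then
\[
a(T_2)\le C\cA,\qquad T_2-T\le C\log T,\qquad\PP(\Xi)\ge c\cA^{-2}.
\]

\emph{Step 3: a deterministic datum and time.} Take $\varepsilon$ and $\psi_1,\dots,\psi_d$ from Proposition \ref{prop:amplify}. They are not random. Let $w^i=v^i+y^i$ solve \eqref{w} with $w^i(0)=\varepsilon\psi_i$, and put
\[
\Xi_{i,t}=\Xi\cap\Big\{\|v^i(t)\|_H\ge c_*,\ \sup_{[0,t]}\|w^i\|_H\le1\Big\}.
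\]
The proposition applies to each path in $\Xi$, so
\[
\sum_{i=1}^d\int_{T_1}^{T_2}\PP(\Xi_{i,t})\,\dd t\ge\frac{c_*\PP(\Xi)}{a(T_2)} .
\]
Hence there are $i$ and $t\in[T_1,T_2]$ with $\PP(\Xi_{i,t})\ge\cA^{-C}$. We fix them, write $w=w^i$, and set $u_0^\pm=\pm\varepsilon\psi_i$.

\emph{Step 4: removal of the controls.} The adapted process $\tilde u=z+w$ starts from $u_0^+$. Since $B(z,z)=0$ and $G(\tilde u)=G(z)$, it solves
\[
\dd\tilde u+[\nu A\tilde u+B(\tilde u,\tilde u)]\,\dd t=\big[\mathsf h+\langle B(w,w),\phi_1\rangle\phi_1\big]\dd t+G(\tilde u)\,\dd W .
\]
The extra drift lies in the span of finitely many fixed $\phi_k$. So it equals $G(\tilde u)\mathsf k$ for an adapted process $\mathsf k$ with
\[
\|\mathsf k\|_{\cU}^2\le C\big(\|\mathsf h\|_H^2/g(z)^2+\|w\|_H^4\big).
\]
On $\Xi_{i,t}$, estimate \eqref{wbound} gives $\|w\|_H\le e^{-\cA}$ on $[0,T_1]$. On this event, therefore,
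\[
\int_0^t\|\mathsf k\|_{\cU}^2\,\dd s\le C+C\int_T^{T_2}a^{2-2\gamma}\,\dd s<\mathcal J:=
\begin{cases}C\cA^{2-2\gamma}&\text{if }\gamma<1,\\ C\log\cA&\text{if }\gamma=1 .\end{cases}
\]

Set $\mathsf k$ equal to zero after time $t$ and after its squared $L^2$ norm reaches $\mathcal J$. Define
\[
\mathcal Z=\exp\Big(-\int_0^t(\mathsf k,\dd W)_{\cU}-\frac12\int_0^t\|\mathsf k\|_{\cU}^2\,\dd s\Big).
\]
Under $\tilde\PP=\mathcal Z\PP$, the process $\tilde W=W+\int_0^\cdot\mathsf k\,\dd s$ is a cylindrical Wiener process. By pathwise uniqueness, on $\Xi_{i,t}$ the process $\tilde u$ agrees up to time $t$ with the solution of \eqref{NS} that starts from $u_0^+$ and is driven by $\tilde W$. Moreover $\PP(\Xi_{i,t})^2\le\tilde\PP(\Xi_{i,t})\,\EE\mathcal Z^{-1}$ and $\EE\mathcal Z^{-1}\le e^{\mathcal J}$. So the component $v^+(t)$ of $u^+(t)$ in $H_n$ satisfies
\[
\PP\big(\|v^+(t)\|_H\ge c_*\big)\ge e^{-\mathcal J}\cA^{-2C}\ge\delta(T).
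\]
Here we used $\cA\le CT(\log T)^{1/(1-\gamma)}$ for $\gamma<1$, and $\cA\le CT^2$ for $\gamma=1$.

\emph{Step 5: symmetry.} We have $G(\cR_\vartheta u)=G(u)=\cR_\vartheta G(u)$. So $\cR_\vartheta$ maps solutions of \eqref{NS} to solutions with the same $W$. By uniqueness, $\cR_{2\pi/n}u^+=u^+$ and $\cR_{\pi/n}u^+=u^-$, which gives (iii). Thus $u^+-u^-$ takes values in $\bigoplus_{j\text{ odd}}H_{jn}$, which gives (i). Its component in $H_n$ is $2v^+$, which gives (ii).
\end{proof}

\appendix

\section{A priori estimates}\label{app:A}

\begin{lemma}\label{lem:tail}
Let $\gamma\in[0,1)$. Let $\cE\ge1$ be a continuous semimartingale with deterministic $\cE(0)$ and local martingale part $M$. Assume that \eqref{energy} holds for some process $\cD\ge\cE$.
\begin{enumerate}[(a)]
\item Let $\Phi:[1,\infty)\to[1,\infty)$ be $C^2$, increasing, concave and unbounded. There are $c,C>0$, depending only on $c_1,c_2,\gamma$ and $\Phi$, such that for $t\ge\Phi(\cE(0))$
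\[
\PP\Big(\int_0^t\Phi'(\cE)\cD\,\dd s>Ct\Big)\le e^{-ct/m(t)},\qquad m(t)=\sup\{\Phi'(x)x^\gamma:\ \Phi(x)\le Ct\}.
\]
\item For small $\epsilon>0$, the drift of $\Psi=\exp(\epsilon\cE^{1-\gamma})$ is at most $C-\Psi$. In particular $\sup_t\EE\Psi(t)\le\Psi(0)+C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $I_s=\int_0^s\Phi'(\cE)\cD$ and $N_s=\int_0^s\Phi'(\cE)\,\dd M$. We have $\Phi''\le0$, $\Phi'\le\Phi'(1)$ and $c_2x^\gamma\le\frac{c_1}2x+C$. So It\^o's formula gives, for some $c_3$,
\[
\Phi(\cE(s))+\tfrac{c_1}2I_s\le t+c_3s+N_s .
\]
Let $\tau$ be the first time at which $\Phi(\cE)=(c_3+3)t$, and take $C\ge c_3+3$. Up to $\tau$ we have $[N]_s\le c_2m(t)I_s$. The exponential martingale inequality states that
\[
\PP\Big(\sup_s\big(N_s-\tfrac\alpha2[N]_s\big)\ge t\Big)\le e^{-\alpha t}.
\]
We use it with $\alpha=c_1/(2c_2m(t))$. Outside this event,
\[
\Phi(\cE(s))+\tfrac{c_1}4I_s\le(c_3+2)t,\qquad s\le t\wedge\tau .
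\]
Hence $\tau>t$ and $I_t\le4(c_3+2)t/c_1$.

(b) The process $Y=\cE^{1-\gamma}$ has drift at most $(1-\gamma)(c_2-c_1Y)$, and $\dd[Y]\le c_2Y\dd t$. The drift of $\Psi$ is therefore at most $\epsilon\Psi\big[(1-\gamma)(c_2-c_1Y)+\frac\epsilon2c_2Y\big]$. For small $\epsilon$ this is at most $C-\Psi$.
\end{proof}

\section{An unstable profile}\label{app:B}

\begin{proof}[Proof of Lemma \ref{lem:profile}]
\emph{Step 1: a broken line.} Let $p=0.85$, $q=2.1$ and $\ell>q$. Let $Z$ be the odd Lipschitz function on $\mathbb R$ whose slope is
\[
1\text{ on }(0,p),\quad-1\text{ on }(p,q),\quad0\text{ on }(q,\ell),\quad1\text{ on }(\ell,\ell+0.4),\quad0\text{ on }(\ell+0.4,\infty).
\]
It has compact support, because $2p-q=-0.4$. Let $\xi_i$ be its eight corners and $\Delta_i$ the jumps of $Z'$ there. Consider the real matrix
\[
M_{ij}=Z(\xi_i)\delta_{ij}+\tfrac12\Delta_ie^{-|\xi_i-\xi_j|}.
\]
We claim that, for large $\ell$, it has an eigenvalue with imaginary part larger than $1/4$.

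As $\ell\to\infty$, $M$ converges to a block diagonal matrix, so it suffices to treat the block of the corners $\pm p,\pm q$. This block exchanges even and odd vectors. In terms of their values at $p$ and $q$, it acts on even and on odd vectors by
\[
M^\pm=\begin{pmatrix}p-1\mp e^{-2p}&-(e^{p-q}\pm e^{-p-q})\\[2pt]\frac12(e^{p-q}\pm e^{-p-q})&2p-q+\frac12(1\pm e^{-2q})\end{pmatrix},
\]
respectively. Up to an error less than $10^{-4}$ in each entry,
\[
M^+=\begin{pmatrix}-0.3327&-0.3388\\0.1694&0.1075\end{pmatrix},\qquad
M^-=\begin{pmatrix}0.0327&-0.2342\\0.1171&0.0925\end{pmatrix}.
\]
It follows that, entry by entry,
\[
-M^-M^+\ge\begin{pmatrix}0.050&0.036\\0.023&0.029\end{pmatrix},\qquad\text{so}\qquad
-M^-M^+\binom21\ge0.068\binom21 .
\]
By the Perron--Frobenius theorem, $-M^-M^+$ has a real eigenvalue $\lambda\ge0.068>1/16$. The block therefore has the eigenvalues $\pm i\sqrt\lambda$. This proves the claim, and we fix $\ell$.

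\emph{Step 2: scaling into $D$.} On the torus put $k=2\pi n/\ell_1$ and $z_1(x_2)=k^{-1}Z(kx_2)$ for $|x_2|\le\ell_2/2$. In the disk let $z$ be the circular flow with vorticity $Z'(\xi)$, where $\xi=n(2r-1)$. That is,
\[
r^2\Omega(r)=\frac1{4n}\int_{-\infty}^{\xi}Z'(\xi')\Big(1+\frac{\xi'}n\Big)\dd\xi' .
\]
Since $Z'$ is even and has zero integral, $\Omega$ is supported near $r=1/2$. Moreover $n\Omega\to Z(\xi)$ uniformly as $n\to\infty$, and $r\Omega'=Z'(\xi)-2\Omega$. In both geometries, for large $n$, $z$ is a Lipschitz element of $H_0$, and $s(z)\to1/2$.

Consider the fields $w$ in the complexification of $H_n$ whose vorticity is
\[
e^{ikx_1}\sum_j\mathsf q_j\,\delta(x_2-\xi_j/k)\qquad\text{or}\qquad e^{in\theta}\sum_j\mathsf q_j\,\delta(r-r_j),\quad r_j=\tfrac12(1+\xi_j/n),
\]
with $\mathsf q\in\mathbb C^8$. Their stream functions are Lipschitz. In the sense of distributions,
\[
\operatorname{curl}\cL_zw=-z\cdot\nabla\operatorname{curl}w-w\cdot\nabla\operatorname{curl}z .
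\]
Here only the component of $w$ normal to the eight curves enters, and it is continuous. The right side is again carried by these curves, and an element of $H_n$ is determined by its vorticity. So $\cL_z$ preserves this eight-dimensional space. Inserting the Green function of the Laplacian, we find that it acts by $\mathsf q\mapsto-iM^{(n)}\mathsf q$, where on the torus
\[
M^{(n)}_{ij}=Z(\xi_i)\delta_{ij}+\frac{\Delta_i}2\sum_{l\in\mathbb Z}e^{-|\xi_i-\xi_j+lk\ell_2|},
\]
and in the disk
\[
M^{(n)}_{ij}=n\Omega(r_i)\delta_{ij}+\frac{\Delta_i\,r_j}{2r_i}\Big[\Big(\frac{r_i\wedge r_j}{r_i\vee r_j}\Big)^n-(r_ir_j)^n\Big].
\]
In both cases $M^{(n)}\to M$. By Step 1, for all large $n$ the operator $\cL_z$ has an eigenvalue with real part larger than $s(z)/2$.

\emph{Step 3: smoothing.} Fix such an $n$. In the disk $\Omega'$ is bounded, so in both geometries \eqref{Lz} shows that $\cL_z$ is a compact perturbation of a skew-adjoint operator. The eigenvalue is thus isolated and of finite multiplicity, and it is stable under perturbations that are small in operator norm.

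Mollify $\Omega$ or $z_1$ to obtain smooth flows $z^\epsilon$. Then $\limsup_{\epsilon\to0}s(z^\epsilon)\le s(z)$. The profiles converge uniformly, and their derivatives converge boundedly almost everywhere. In \eqref{Lz} the derivative multiplies the output of a compact operator. Hence $\cL_{z^\epsilon}\to\cL_z$ in operator norm on $H_n$, and the strict inequality of Step 2 holds for $z^\epsilon$ when $\epsilon$ is small.

The flow $z^\epsilon$ belongs to $D(A^{3/2})$; in the disk this is because it has compact support. Its expansion in the $\phi_k$ therefore converges in $C^1(\bar D)$. By Lemma \ref{lem:sector}(a), the strict inequality holds for a sufficiently long partial sum. Adding a small multiple of $\phi_1$ if necessary, we obtain $\bar z$.
\end{proof}

\end{document}
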